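# Limits of Gaussian Universality for Linear Regression with Linearly Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the mean and covariance of linearly dependent covariates predict the estimation error of ridge regression. The design is an arbitrary affine function of independent sub-Gaussian variables, and its spatio-temporal covariance is a sum of $r$ Kronecker products. In the proportional regime, the largest possible gap between its risk and the risk of the matching Gaussian design has order exactly $\sqrt{r/n}$ for $1\le r\le n$. The lower bound comes from a Latin-square construction. For $r=1$ this design has identity covariance, and we compute the constant in its $n^{-1/2}$ gap. The upper bound has no logarithmic factor and assumes nothing about norms, condition numbers or commutation. Consequently, the formula of Moniri and Hassani for $X=AZB$ holds with error $O(n^{-1/2})$ uniformly over all $A$ and $B$, and universality extends to all designs with $r$ Kronecker terms if and only if $r=o(n)$.

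## 1. Introduction

For independent samples, the high-dimensional risk of ridge regression is described by a fixed-point equation involving only the covariance of the covariates (see e.g. Dobriban and Wager, 2018; Hastie et al., 2022). It is natural to ask how much dependence between samples such a description can tolerate.

Moniri and Hassani (2024) considered designs $X=AZB$, where $Z$ has i.i.d. entries and $A$, $B$ create temporal and spatial dependence. They showed that replacing $Z$ by a Gaussian matrix preserves the limiting estimation error, and they computed the limit. Their covariance is a single Kronecker product. Their exchange argument treats $A$ and $B$ as being of order one, and it accumulates an error of order $n^{-1/2}$.

In this paper we ask how far these three features can be improved. The restriction on size can be removed entirely. The number $r$ of Kronecker products can grow at any rate $o(n)$, and no faster. Over general linear designs, the error $n^{-1/2}$ cannot be reduced even when the covariance is the identity, and its correct form for general $r$ is $\sqrt{r/n}$.

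## 2. Preliminaries

We observe $X\in\mathbb R^{n\times d}$ and $y=X\beta_\star+\varepsilon$. For $\lambda>0$, the ridge estimator and its error are
$$\hat\beta=(X^\top X+\lambda nI)^{-1}X^\top y,\qquad R(\hat\beta)=\|\hat\beta-\beta_\star\|_2^2 .$$

**Condition 1 (Linear Dependence).** We have $X=M+\sum_a z_aE_a$, where the sum is finite and $M,E_a\in\mathbb R^{n\times d}$ are deterministic. The $z_a$ are i.i.d. with a law $\nu$ of mean $0$ and variance $1$, and $\mathbb P(|z_a|>u)\le2e^{-u^2/2K^2}$ for some $K\ge1$ and all $u\ge0$.

**Condition 2 (Separation Rank).** There are real matrices $T_k\in\mathbb R^{n\times n}$ and $S_k\in\mathbb R^{d\times d}$ such that
$$\operatorname{Cov}(X_{ij},X_{i'j'})=\sum_{k=1}^r(T_k)_{ii'}(S_k)_{jj'} .\tag{1}$$

The factors need not be symmetric or positive. The separation rank $r$ is a standard measure of the complexity of a spatio-temporal covariance (Tsiligkaridis and Hero, 2013). The model $X=AZB$ has $r=1$.

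**Condition 3 (Random Coefficient).** The vectors $\beta_\star\sim\mathsf N(0,\alpha^2I/d)$ and $\varepsilon\sim\mathsf N(0,\sigma^2I)$ are independent of each other and of $X$, with $\alpha,\sigma>0$.

We write $\gamma_n=d/n$ and $\kappa_3=\mathbb Ez_a^3$. Let $\tilde X$ be the Gaussian matrix with the mean and covariance of $X$, and let $\tilde\beta$ be the corresponding ridge estimator.

### 2.1 Related Work

Atanasov et al. (2024) studied ridge regression with Gaussian designs of separable covariance. Mesforush and Parhi (2026) studied universality of the lasso under linear dependence. Sums of separable covariances with commuting factors were treated by Hazarika and Paul (2025), and by Huang et al. (2026) for Gaussian designs with a bounded variance profile.

Two results are closest to our upper bound. Deitmar (2026) considers $\sum_{k\le q}A_kZB_k$ and proves a deterministic equivalent with error $O(qn^{-1/2+\epsilon})$. He assumes bounds on $\sum\|A_k\|^2$ and $\sum\|B_k\|^2$, together with quantitative non-degeneracy. His theorem needs only six moments and covers general test matrices, which we do not treat. Brailovskaya and van Handel (2024) prove resolvent universality for arbitrary sums of independent matrices, with error governed by the norms of the summands and the matrix variance. Thus an $n^{-1/2}$ upper bound for well-scaled separable models is not new. These bounds deteriorate with the scale of the covariance, whereas ours does not. For independent samples, equivalents allowing ill-conditioned covariances were obtained by Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024).

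Our proof borrows several ideas. The operator $F$ in Lemma 7 is a version of the saturated self-energy operator of Ajanki et al. (2019). Rescaling by a Dyson solution appears in Landa and Kluger (2023) and is related to operator scaling (Garg et al., 2020). Interpolation between a random matrix and a free model is used by Bandeira et al. (2023). Matching moments before exchanging variables is familiar from Tao and Vu (2011).

## 3. Main Results

Let $x_1,\dots,x_d$ be the eigenvalues of $X^\top X/n$, and put
$$m_X(\lambda)=\frac1d\sum_j\frac1{x_j+\lambda},\qquad h(x)=\frac{\alpha^2\lambda^2+\gamma_n\sigma^2x}{(x+\lambda)^2}.$$
Given $X$, the vector $\hat\beta-\beta_\star$ is centered Gaussian, and its covariance has eigenvalues $h(x_j)/d$. Hence
$$\mathbb E[R(\hat\beta)\mid X]=\frac1d\sum_jh(x_j)=\gamma_n\sigma^2m_X(\lambda)+\lambda(\gamma_n\sigma^2-\alpha^2\lambda)\,m_X'(\lambda),\tag{2}$$
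$$\operatorname{Var}(R(\hat\beta)\mid X)\le \frac2d\Big(\alpha^2+\frac{\gamma_n\sigma^2}{\lambda}\Big)^2 .\tag{3}$$

### 3.1 Lower Bound

Let $p\ge3$ and $\ell=\lfloor p/3\rfloor$. Identify three disjoint subsets $I_1,I_2,I_3$ of $\{1,\dots,p\}$ with $\mathbb Z/\ell\mathbb Z$. For $i\in I_1$ and $j\in I_2$, let $k=i+j\in I_3$, and call the cells $(i,j),(j,k),(i,k)$ a *triple*. The $\ell^2$ triples are disjoint.

Start from a $p\times p$ matrix with i.i.d. entries of law $\nu$. Apply the reflection $I_3-\frac23\mathbf 1\mathbf 1^\top$ to the entries of each triple, and call the result $Y$. For $\mu>0$, define
$$X^{(p)}=\mu\sqrt p\,I+Y .\tag{4}$$
Since reflections are orthogonal, the entries of $X^{(p)}$ are uncorrelated with variance one. Each entry is dependent on at most two others.

Let $g=g(\lambda)>0$ and $\chi$ be defined by
$$g=\frac{\sqrt\lambda+g}{(\sqrt\lambda+g)^2+\mu^2},\qquad \chi(\lambda)=\frac{\mu g^3}{\sqrt\lambda+g}.$$

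**Theorem 4 (Lower Bound).** *Fix $\nu$ as in Condition 1 and $\alpha,\sigma,\lambda>0$, and assume Condition 3.*

*(a) For $d=n$ and $X=X^{(n)}$,*
$$\sqrt n\,\big(\mathbb ER(\hat\beta)-\mathbb ER(\tilde\beta)\big)\to-\frac{8\kappa_3}{81}\Big[\sigma^2\chi'(\lambda)+\lambda(\sigma^2-\alpha^2\lambda)\chi''(\lambda)\Big].$$

*(b) Suppose $\kappa_3\ne0$ and $d/n\to\gamma\in(0,\infty)$. There is $c>0$ such that, for all large $n$ and every $1\le r\le n$, some design satisfying Conditions 1 and 2 has*
$$|\mathbb ER(\hat\beta)-\mathbb ER(\tilde\beta)|\ge c\sqrt{r/n}.$$
*The design can be chosen with $\|\mathbb EX^\top X\|$ and $\|\mathbb EXX^\top\|$ both $O(n)$.*

The two designs share their first two moments. So no formula based on those moments can predict both risks with error $o(\sqrt{r/n})$.

**Proof Sketch.** The first Edgeworth correction to the risk is proportional to $\sum_a\operatorname{tr}(E_a^2E_a^\top)$. For independent entries only the diagonal cells contribute to this sum. In (4), each of the $\ell^2$ triples contributes $4/9$. This shifts $\sum_jh(x_j)$ by order $\sqrt p$. Placing $r$ such blocks of size $p\asymp n/r$ on the diagonal shifts it by order $\sqrt{rn}$. The full proof is in Appendix A. ∎

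### 3.2 Uniform Asymptotics

Write $\operatorname{Re}G=(G+G^*)/2$. For $\operatorname{Re}w>0$, let $G(w)$ be the unique $(n+d)\times(n+d)$ matrix with $\operatorname{Re}G\succ0$ that solves
$$G^{-1}=\begin{bmatrix}wI+\frac1n\sum_k\operatorname{tr}(S_k^\top G_{22})T_k&\mathrm iM/\sqrt n\\ \mathrm iM^\top/\sqrt n&wI+\frac1n\sum_k\operatorname{tr}(T_k^\top G_{11})S_k\end{bmatrix}.\tag{5}$$
Existence and uniqueness are recalled in Appendix B.1. Equation (5) is a system in $2r$ scalar unknowns. Set
$$\bar m(\lambda)=\frac{\operatorname{tr}G(\sqrt\lambda)}{2d\sqrt\lambda}+\frac{d-n}{2d\lambda},$$
and let $\bar R$ be the last expression in (2) with $\bar m$ in place of $m_X$.

**Theorem 5 (Uniform Universality).** *Under Conditions 1–3, for all $n,d,r\ge1$ and $\lambda>0$,*
$$\mathbb E\,|R(\hat\beta)-\bar R|\le C_K\Big(\alpha^2+\frac{\gamma_n\sigma^2}{\lambda}\Big)\frac{\sqrt{r(n+d)}}{d},$$
*where $C_K$ depends only on $K$.*

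The matrices $M,T_k,S_k$ may be singular, exponentially large or exponentially ill-conditioned. At the Bayes-optimal penalty $\lambda=\gamma_n\sigma^2/\alpha^2$ the factor in parentheses is $2\alpha^2$, so the bound is also uniform in the noise level.

**Proof Sketch.** We gradually trade the variance of the $z_a$ for free noise of variance $s$. In the geometry given by the resulting Dyson solution, the influences of the variables have sum $O((n+d)/s)$ and sum of squares $O(r/s^2)$, whatever the scale of the design. While $s$ is small we keep third moments fixed, so only the sum of squares matters. Starting at $s=\eta$ then costs $(n+d)\eta+r/\eta$, and we optimize over $\eta$. The remaining errors come from the movement of the Dyson solution. We control them with an auxiliary matrix-valued penalty, which is removed at the end. The full proof is in Appendix B. ∎

### 3.3 Optimal Rate

Applying Theorem 5 to both $X$ and $\tilde X$, and combining it with Theorem 4(b), gives the following.

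**Corollary 6.** *Fix $\alpha,\sigma,\lambda>0$ and $\nu$ with $\kappa_3\neq0$, and let $d/n\to\gamma\in(0,\infty)$. For large $n$, uniformly in $1\le r\le n$,*
$$\sup\,|\mathbb ER(\hat\beta)-\mathbb ER(\tilde\beta)|\asymp\sqrt{r/n},$$
*where the supremum is over designs satisfying Conditions 1–3. In particular, universality holds throughout this class if and only if $r=o(n)$.*

The threshold $r=o(n)$ does not rely on skewness or on a nonzero mean. Take Rademacher variables and $X=t\sqrt n\operatorname{diag}(z_1,\dots,z_r)$, padded with zeros, where $r\le\min(n,d)$. The gap is $(r/d)\,|h(t^2)-\mathbb Eh(t^2\tilde z^2)|$ with $\tilde z\sim\mathsf N(0,1)$. The first term is $O(t^{-2})$ and the second is at least $c/t$. For a large fixed $t$, the gap is therefore of order $r/n$.

## 4. Special Cases

**Case 1: $X=AZB$.** Here $T_1=AA^\top$ and $S_1=B^\top B$; assume both are nonzero. Put $m_A(x)=\frac1n\operatorname{tr}(T_1+x)^{-1}$ and $m_B(x)=\frac1d\operatorname{tr}(S_1+x)^{-1}$. Let $\kappa=n\sqrt\lambda/\operatorname{tr}(T_1G_{11})$ and $v=\gamma_n\kappa(1-\kappa m_B(\kappa))$. Then (5) reduces to
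$$\bar m=\kappa\, m_B(\kappa)/\lambda,\qquad \lambda\, m_A(\lambda/v)+v^2/\kappa-v=0 .$$
This is the equation of Moniri and Hassani, evaluated at the empirical spectra. In the proportional regime it is accurate to $O(n^{-1/2})$ for all $A$ and $B$, even if their spectral distributions are not tight.

**Case 2: $X=\sum_{k\le q}A_kZB_k$.** Here $r\le q^2$. The error is $O(q/\sqrt n)$, with no condition on the $A_k$ and $B_k$.

**Case 3: Identity covariance at the optimal penalty.** In Theorem 4(a), take $\mu=\alpha=1$ and $\sigma^2=\lambda=1/4$. With $u=\sqrt\lambda+g$ we have $\sqrt\lambda=u-u/(u^2+1)$ and $\chi=u^2/(u^2+1)^3$. Thus $u=1$ and $\chi'(1/4)=-1/8$, which gives
$$\mathbb ER(\hat\beta)-\mathbb ER(\tilde\beta)=\frac{\kappa_3+o(1)}{324\sqrt n}.$$
Dependence that is invisible in the covariance can therefore raise or lower the Bayes risk, according to the sign of the skewness.

### 4.1 Examples

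**Example 1 (Vector moving averages).** Let the $t$-th sample be $\sum_{k=0}^qB_kz_{t-k}$ plus a deterministic trend. Grouping the covariance by time lag gives $r\le2q+1$. Universality holds for arbitrary coefficient matrices whenever $q=o(n)$.

**Example 2 (Unstable autoregressions).** Let $x_t=\Phi x_{t-1}+Bz_t$ with $x_0$ deterministic, and suppose the minimal polynomial of $\Phi$ has degree $q$. Every power of $\Phi$ is a combination of $I,\dots,\Phi^{q-1}$, so $r\le q^2$. Unit roots and explosive roots are allowed.

## 5. Conclusions

For linearly dependent data, separation rank alone determines the worst-case accuracy of Gaussian universality for ridge regression, and that accuracy is $\sqrt{r/n}$. The extremal designs have a nonzero mean and skewed innovations, and they are not of the form $AZB$. For centered designs we obtain the same threshold $r=o(n)$, but we only locate the worst-case gap in expected risk between $r/n$ and $\sqrt{r/n}$.

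## Appendix A. Proof of Theorem 4

In both appendices, boldface denotes the symmetric dilation $\mathbf E=\begin{bmatrix}0&E\\E^\top&0\end{bmatrix}$. For an $n\times d$ matrix $X$,
$$\operatorname{tr}(w+\mathrm i\mathbf X/\sqrt n)^{-1}=2dw\,m_X(w^2)+(n-d)/w.\tag{6}$$

Write $X^{(p)}/\sqrt p=\mu I+\sum_az_aE_a$. The matrices $\sqrt pE_a$ form an orthonormal basis of $\mathbb R^{p\times p}$. Hence $\|\mathbf E_a\|_F^2=2/p$ and $\sum_a\mathbf E_a^2=I$.

For $t\in[0,1]$, let $\zeta_a$ be i.i.d. with law $(1-t)\mathsf N(0,1)+t\nu$. Let $H$ be the dilation of $\mu I+\sum\zeta_aE_a$, and let $G=(w+\mathrm iH)^{-1}$. Constants below are locally uniform in $\operatorname{Re}w>0$.

**Step 1: Expansion.** Writing $\partial_a=\partial/\partial\zeta_a$, we have
$$\partial_a^3\operatorname{tr}G=6\mathrm i\operatorname{tr}\big((G\mathbf E_a)^3G\big)=-2\mathrm i\,\partial_w\operatorname{tr}\big((G\mathbf E_a)^3\big),\qquad \partial_a^4\operatorname{tr}G=O(p^{-2}).$$
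Differentiate the product measure in $t$ and Taylor-expand in each of the $p^2$ variables. This gives
$$\frac{d}{dt}\mathbb E\operatorname{tr}G=-\frac{\mathrm i\kappa_3}{3}\,\partial_w\sum_a\mathbb E\operatorname{tr}\big((G\mathbf E_a)^3\big)+O(1).\tag{7}$$

**Step 2: Entries of the resolvent.** Fix indices $i,j$. Let $x=Ge_j$, $y=G^*e_i$ and $b_a=\|\mathbf E_ax\|^2+\|\mathbf E_ay\|^2$. Then
$$\sum_ab_a=O(1),\qquad \max_ab_a=O(1/p),\qquad \sum_a|\partial_aG_{ij}|^2=\sum_a|y^*\mathbf E_ax|^2=O(1/p).$$
By the resolvent identity, shifting $\zeta_a$ by $u$ multiplies $b_a$ by at most $O(1+u^2)$. At the shifted point, therefore,
$$|\partial_a^2G_{ij}|=O\big((1+u^2)b_a\big),\qquad|\partial_a^3G_{ij}|=O\big((1+u^2)b_a/\sqrt p\big).$$
Every fixed moment of $\max_a|\zeta_a|$ is $p^{o(1)}$. The Efron–Stein inequality now gives $\operatorname{Var}G_{ij}\le p^{-1+o(1)}$. Since $\nu-\mathsf N(0,1)$ annihilates quadratics, Taylor expansion around $\zeta_a$ gives $|\frac d{dt}\mathbb EG_{ij}|\le p^{-1/2+o(1)}$.

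At $t=0$, the matrix $Y$ has i.i.d. Gaussian entries. By invariance under orthogonal conjugation, each block of $\mathbb EG$ is a multiple of $I$. By Voiculescu's theorem, $Y/\sqrt p$ converges in $*$-moments to a circular element $c$. The four multiples therefore converge to the solution of the $2\times2$ case of (10) below. Thus $\mathbb E|G_{ij}-\bar G_{ij}|\to0$ uniformly in $i,j,t$, where
$$\bar G=\begin{bmatrix}gI&-\mathrm ig_1I\\-\mathrm ig_1I&gI\end{bmatrix},\qquad g=\frac{w+g}{(w+g)^2+\mu^2},\qquad g_1=\frac{\mu}{(w+g)^2+\mu^2}.$$
Note that $g^2g_1=\chi(w^2)$.

**Step 3: Counting triples.** Block multiplication gives
$$\operatorname{tr}\big((\bar G\mathbf E)^3\big)=-6\mathrm i\chi\operatorname{tr}(E^2E^\top)+2\mathrm ig_1^3\operatorname{tr}(E^3).$$
For a variable belonging to a triple, $\sqrt pE_a$ has entries $\frac13,-\frac23,-\frac23$, in some order, on $(i,j),(j,k),(i,k)$. Hence $\operatorname{tr}(E_a^3)=0$ and $\operatorname{tr}(E_a^2E_a^\top)=\frac4{27}p^{-3/2}$. There are $3\ell^2\sim p^2/3$ such variables. Among the others, only the $p$ diagonal cells contribute, for a total of $O(p^{-1/2})$.

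Each $\mathbf E_a$ has at most six nonzero entries, so Step 2 yields
$$p^{-1/2}\sum_a\mathbb E\operatorname{tr}\big((G\mathbf E_a)^3\big)\to-\frac{8\mathrm i}{27}\chi(w^2).$$
These functions are holomorphic and locally uniformly bounded, so their derivatives converge as well. Integrating (7) and using (6), we obtain
$$\sqrt p\,\big(\mathbb Em_{X^{(p)}}(\lambda)-\mathbb Em_{\tilde X^{(p)}}(\lambda)\big)\to-\frac{8\kappa_3}{81}\chi'(\lambda),\tag{8}$$
together with its derivative in $\lambda$. By (2), this proves (a).

**Step 4: Direct sums.** Let $\Delta_p$ be the difference between $\mathbb E\operatorname{tr}h(X^{(p)\top}X^{(p)}/p)$ and its Gaussian counterpart. By (8), as $p\to\infty$ and $\gamma_n\to\gamma$,
$$\Delta_p/\sqrt p\to-\frac{8\kappa_3}{81}\big[\gamma\sigma^2\chi'+\lambda(\gamma\sigma^2-\alpha^2\lambda)\chi''\big].$$
The number $g$ is the trace of $w(w^2+|\mu+c|^2)^{-1}$, and $\|c\|=2$. As $\mu\to\infty$, we therefore have $\mu^2g\to w$ and $\mu g_1\to1$ locally uniformly in $w$. Hence $\mu^5\chi(\lambda)\to\lambda$ together with derivatives, and $\mu^5$ times the bracket tends to $\gamma\sigma^2>0$.

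Fix $\mu$ for which the bracket is nonzero. There are $c_0>0$ and $p_0$ such that $|\Delta_p|\ge c_0\sqrt p$ for all $p\ge p_0$ and all large $n$. Put
$$n'=\min(n,d),\qquad r'=\min(r,\lfloor n'/p_0\rfloor),\qquad p=\lfloor n'/r'\rfloor .$$
Let $X$ be block diagonal with $r'$ independent copies of $\sqrt{n/p}\,X^{(p)}$, padded with zeros. Each block contributes one term to (1), and the stated second-moment bounds hold. By (2), the gap is $r'|\Delta_p|/d\ge c\sqrt{r/n}$. This proves (b). ∎

## Appendix B. Proof of Theorem 5

Replace $X$ by $X/\sqrt{n\lambda}$, and rescale $M$, $E_a$ and (1) accordingly. Put
$$N=n+d,\qquad\eta=\sqrt{r/N},\qquad L=N\eta=\sqrt{rN}.$$
The symbols $\lesssim$ and $\asymp$ hide constants depending only on $K$. With $G(\cdot,\cdot)$ as defined in B.1, we will prove
$$\mathbb E\,\big|\operatorname{tr}(w+\mathrm i\mathbf X)^{-1}-\operatorname{tr}G(w+\mathrm i\mathbf M,1)\big|\lesssim L\qquad\text{for }|w-1|\le\tfrac14.\tag{9}$$
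Undoing the scaling, (6) and Cauchy's formula then give $\mathbb E[\lambda|m_X-\bar m|+\lambda^2|m_X'-\bar m'|]\lesssim L/d$. The theorem follows from (2) and (3).

In proving (9), we may take $r$ to be minimal in (1). We may also assume $1\le r\le N$, since the other cases are trivial.

### B.1 Free Smoothing

Let $V_a=\begin{bmatrix}0&E_a\\0&0\end{bmatrix}$, so that $\mathbf E_a=V_a+V_a^\top$. Define
$$\mathcal S(W)=\sum_a\big(V_aWV_a^\top+V_a^\top WV_a\big)=\sum_k\operatorname{tr}(S_k^\top W_{22})T_k\ \oplus\ \sum_k\operatorname{tr}(T_k^\top W_{11})S_k .$$
This map is completely positive, is self-adjoint for the Frobenius inner product, and has rank at most $2r$.

Let $c_a$ be free standard circular elements in a von Neumann algebra with a faithful normal tracial state $\tau$. Put $\operatorname{Tr}=\operatorname{tr}\otimes\tau$ and $\mathcal Y=\sum_a(V_a\otimes c_a+V_a^\top\otimes c_a^*)$. For $Z\in\mathbb C^{N\times N}$ with $D=\operatorname{Re}Z\succ0$, and for $s>0$, set
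$$\mathcal G=(Z+\mathrm i\sqrt s\,\mathcal Y)^{-1},\qquad G(Z,s)=(\mathrm{id}\otimes\tau)\mathcal G,\qquad\Psi(Z,s)=\operatorname{Tr}\log(Z+\mathrm i\sqrt s\,\mathcal Y).$$
We use the following standard fact (Mingo and Speicher, 2017, Chapters 9–10; Helton et al., 2007). The matrix $G=G(Z,s)$ is the unique solution with $\operatorname{Re}G\succ0$ of
$$G^{-1}=Z+s\,\mathcal S(G).\tag{10}$$

The function $\Psi$ is holomorphic in $Z$, with differential $W\mapsto\operatorname{tr}(GW)$. By (10),
$$\partial_s\Psi=\frac{N-\operatorname{tr}(ZG)}{2s}=\frac12\operatorname{tr}(G\mathcal S(G)).$$
Multiplicativity of the Fuglede–Kadison determinant gives $\operatorname{Re}\Psi\ge\log\det D$.

Write
$$Q=\operatorname{Re}G,\qquad\Lambda=\operatorname{Re}(G^{-1})=D+s\mathcal S(Q),\qquad\Gamma=\Lambda^{-1}\#Q .$$
The geometric mean $A\#B$ is the largest Hermitian $W$ with $\begin{bmatrix}A&W\\W&B\end{bmatrix}\succeq0$. It is monotone and at most $(A+B)/2$. It commutes with inverses, direct sums and tensor products (Bhatia, 2007, Chapter 4).

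We record three elementary properties.

*Factorization.* We have $\Lambda^{1/2}G\Lambda^{1/2}=(I+\mathrm iB)^{-1}$ for a Hermitian $B$, and then $\Lambda^{1/2}\Gamma\Lambda^{1/2}=(I+B^2)^{-1/2}$. Consequently, for some unitary $O$,
$$G=\Gamma^{1/2}O\Gamma^{1/2},\qquad\Gamma\Lambda\Gamma=G\Lambda G^*=Q\preceq\Gamma\preceq D^{-1}.\tag{11}$$

*Comparison.* We have $\operatorname{Re}\mathcal G=\mathcal GD\mathcal G^*=\mathcal G^*D\mathcal G$ and $\|D^{1/2}\mathcal GD^{1/2}\|\le1$. Let $Z'$ have real part $D'\succ0$. Multiplying $\mathcal G'=\mathcal G-\mathcal G(Z'-Z)\mathcal G'$ on the right by $D'^{1/2}$ gives
$$Q(Z',s)\preceq\Big(\|D^{-1/2}D'^{1/2}\|+\|D^{-1/2}(Z'-Z)D'^{-1/2}\|\Big)^2Q(Z,s).\tag{12}$$

*Symmetry.* Suppose $Z=D+\mathrm i\mathbf Y$, with $Y$ real and $D$ real and block diagonal. Let $\Sigma=I_n\oplus(-I_d)$. Both $G^\top$ and $\Sigma G^*\Sigma$ solve (10), so both equal $G$. Thus $Q$ is the block-diagonal part of $G$, and $Q,\Lambda,\Gamma$ are real and block diagonal.

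### B.2 Influences

Define the influence of the $a$-th variable by $\xi_a=\|\Gamma^{1/2}\mathbf E_a\Gamma^{1/2}\|_F^2$. Define also
$$F(W)=s\,\Gamma^{1/2}\mathcal S(\Gamma^{1/2}W\Gamma^{1/2})\Gamma^{1/2}.$$

**Lemma 7.** *For every $Z$ and $s$, the map $F$ is a contraction in Frobenius norm. Moreover,*
$$\sum_a\xi_a\le\frac{2N}s,\qquad\sum_a\xi_a^2\le\frac{16r}{s^2},\qquad|\partial_s\Psi|\le\frac N{2s}.$$

*Proof.* Let $W_0=\Gamma^{1/2}\Lambda\Gamma^{1/2}\succ0$. By (11), $F(W_0)=\Gamma^{1/2}(\Lambda-D)\Gamma^{1/2}\preceq W_0$. Since $F$ preserves positivity, its powers are bounded. Since it is self-adjoint, it is a contraction.

We can write $F(W)=s\sum_AAWA^*$, where $A$ runs over the matrices $A_a=\Gamma^{1/2}V_a\Gamma^{1/2}$ and their adjoints. Hence $2s\sum_a\|A_a\|_F^2=\operatorname{tr}F(I)\le N$. Also,
$$2s^2\sum_a\|A_a\|_F^4\le s^2\sum_{A,A'}|\operatorname{tr}(A^*A')|^2=\|F\|_{\rm HS}^2\le\operatorname{rank}F\le2r .$$
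The first two bounds follow from $\xi_a\le4\|A_a\|_F^2$. The third follows from $2s\,\partial_s\Psi=\operatorname{tr}(OF(O))$. ∎

### B.3 An Auxiliary Penalty

Given an $r$-term representation (1), let $\mathcal U$ be the list of the $4r$ matrices $T_k\oplus0$, $T_k^\top\oplus0$, $0\oplus S_k$ and $0\oplus S_k^\top$. Call a real block-diagonal $P=P_1\oplus P_2\succ0$ *admissible* if, for some such representation,
$$\sum_{U\in\mathcal U}UP^{-1}U^\top\preceq P,\qquad\operatorname{tr}\big(P^{-1}\mathcal S(P^{-1})\big)\le N/\eta^2 .\tag{13}$$

**Lemma 8.** *For every $b\ge1$, there is an admissible $P$ with $\operatorname{tr}\big(P\,Q(I+bP+\mathrm i\mathbf M,1)\big)\le6L$.*

*Proof.* Admissibility is preserved when $P$ increases. We first show that it is also preserved by averaging.

Fix one representation, and let $\mathsf U$ be the block row formed by its list $\mathcal U$. Since $r$ is minimal, all $r$-term representations are related by $GL_r(\mathbb R)$. So the first condition in (13) says that, for some real $r\times r$ matrix $J\succ0$,
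$$\mathsf U\big((J\oplus J\oplus J^{-1}\oplus J^{-1})\otimes P^{-1}\big)\mathsf U^\top\preceq P .$$
If this holds for $(J,P)$ and $(J',P')$, then it holds for $(J\#J',P\#P')$, by the maximal property of $\#$. The left side of the second condition is a positive linear functional of $P_1^{-1}\otimes P_2^{-1}$, so that condition also passes to $P\#P'$. Since $(P+P')/2\succeq P\#P'$, the closure $\mathcal P$ of the admissible set is convex.

Next, take any real block-diagonal $P\succeq0$, and evaluate $Q,\Gamma,F$ at $(I+bP+\mathrm i\mathbf M,1)$. Restrict $F$ to real matrices supported on the second diagonal block. By Lemma 7, the singular value decomposition of this restriction gives a representation (1) with $\|\Gamma^{1/2}U\Gamma^{1/2}\|_F\le1$ for all $U\in\mathcal U$. Put
$$P'=\eta\,\Gamma^{-1}+\eta^{-1}\sum_{U\in\mathcal U}U\Gamma U^\top .$$
We have $P'^{-1}\preceq\Gamma/\eta$ and $\operatorname{tr}(\Gamma\mathcal S(\Gamma))\le N$, so $P'$ is admissible. Furthermore,
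$$\operatorname{tr}(P'Q)\le\operatorname{tr}(P'\Gamma)\le N\eta+4r/\eta=5L .$$

In particular, $\mathcal P$ is nonempty. Let $P$ minimize the coercive function $\operatorname{Re}\Psi(I+bP+\mathrm i\mathbf M,1)$ over $\mathcal P$. The gradient is $bQ$. Optimality in the direction $P'-P$ gives $\operatorname{tr}(PQ)\le\operatorname{tr}(P'Q)\le5L$. Finally, $P+\delta I$ is admissible for every $\delta>0$, and we take $\delta$ small. ∎

For an admissible $P$ with associated list $\mathcal U$, define the seminorm
$$|W|_{\mathcal U}^2=\sum_{U\in\mathcal U}|\operatorname{tr}(UW)|^2 .$$
By Cauchy–Schwarz, $|\operatorname{tr}(W'\mathcal S(W))|\le|W'|_{\mathcal U}|W|_{\mathcal U}$. Let $\dot G_a$ be the derivative of $G(Z+\mathrm iu\mathbf E_a,s)$ at $u=0$, and set
$$h_a=\|P^{-1/2}\mathbf E_aP^{-1/2}\|_F^2,\qquad e_a=s|\dot G_a|_{\mathcal U}^2+s|G\mathbf E_aG|_{\mathcal U}^2+|\operatorname{tr}(G\mathbf E_a)|^2/L .$$

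**Lemma 9.** *Suppose $P$ is admissible, $\operatorname{Re}Z\succeq P$ and $s\ge\eta$. Then:*

1. *$\|P^{-1/2}\mathbf E_aP^{-1/2}\|\le1$, $\ \xi_a\le h_a\le2$, and $\sum_ah_a\le N/\eta^2$;*
2. *$\sum_ae_a\le6s\operatorname{tr}(PQ)$;*
3. *$\big|\sum_a\operatorname{tr}((G\mathbf E_a)^2)-2\partial_s\Psi\big|\le\operatorname{tr}(PQ)$;*
4. *$|(G\mathbf E_a)^kG|_{\mathcal U}\le\xi_a^{k/2}$ for $k\ge2$.*

*Proof.* All these quantities are unchanged if we replace $Z,V_a,U$ by $P^{-1/2}ZP^{-1/2}$, $P^{-1/2}V_aP^{-1/2}$, $P^{-1/2}UP^{-1/2}$, and $P$ by $I$. So assume $P=I$. Then $\sum UU^\top\preceq I$, $\ GG^*\preceq Q\preceq\Gamma\preceq I$, and $\mathcal G\mathcal G^*\preceq\operatorname{Re}\mathcal G\preceq I$.

(1) The covariance $\sum_a\operatorname{vec}E_a(\operatorname{vec}E_a)^\top=\sum_kT_k\otimes S_k$ has norm at most $\|\sum T_kT_k^\top\|^{1/2}\|\sum S_k^\top S_k\|^{1/2}\le1$. Thus $\|E_a\|_F\le1$, and
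$$\sum_a|\operatorname{tr}(\mathbf E_aW)|^2\le2\|W\|_F^2\quad\text{for all }W.\tag{14}$$
The bound on $\sum h_a$ is the second condition in (13).

(2) We have $\operatorname{tr}(U\dot G_a)=-\mathrm i\operatorname{tr}\big(\mathbf E_a(\mathrm{id}\otimes\tau)(\mathcal GU\mathcal G)\big)$. By (14),
$$\sum_a|\dot G_a|_{\mathcal U}^2\le2\sum_U\operatorname{Tr}(\mathcal GU\mathcal G\mathcal G^*U^\top\mathcal G^*)\le2\operatorname{Tr}(\mathcal G\mathcal G^*)\le2\operatorname{tr}Q .$$
The same calculation with $G$ gives $\sum_a|G\mathbf E_aG|_{\mathcal U}^2\le2\operatorname{tr}Q$. Finally, (14) gives $\sum_a|\operatorname{tr}(G\mathbf E_a)|^2\le2\operatorname{tr}Q$, and $1/L\le\eta\le s$.

(3) The difference equals $\sum_a\operatorname{tr}((G_{21}E_a)^2)+\sum_a\operatorname{tr}((G_{12}E_a^\top)^2)$. By the covariance representation, the first sum is $\sum_k\operatorname{tr}(G_{21}T_kG_{21}^\top S_k)$. Its modulus is at most $\|G_{21}\|_F^2$ by Cauchy–Schwarz. The second is likewise at most $\|G_{12}\|_F^2$. Now use $\|G\|_F^2\le\operatorname{tr}Q$.

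(4) Any combination of the matrices $U$ with a unit coefficient vector has norm at most one. So $|\cdot|_{\mathcal U}$ is bounded by the trace norm. Apply (11) and Hölder's inequality. ∎

### B.4 Changing One Variable

Fix $a$, a matrix $Z$ with $\operatorname{Re}Z\succeq P$, and $s\in[\eta,3]$. Evaluate all quantities at $Z+\mathrm iu\mathbf E_a$, and regard them as functions of $u\in\mathbb R$. We drop the index $a$, and write $\psi(u)$ for $\Psi$ and $t_k(u)=\operatorname{tr}((G\mathbf E)^k)$. By (11), $|t_k|\le\xi^{k/2}$ for $k\ge2$.

By (12) and Lemma 9(1), moving from $v$ to $u$ changes $Q$ by a factor of at most $(1+|u-v|)^2$ in the positive semidefinite order. The same then holds for $\Lambda$ and $\Gamma$. Therefore
$$\xi(u)\le(1+|u-v|)^4\,\xi(v).\tag{15}$$

Differentiating (10) gives $\dot G=-G(\mathrm i\mathbf E+s\mathcal S(\dot G))G$. Hence
$$\psi'=\mathrm it_1,\qquad t_k'=-\mathrm ik\,t_{k+1}-ks\operatorname{tr}\big(\mathcal S(\dot G)(G\mathbf E)^kG\big).$$
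Lemma 9(4) and $\xi\le2$ now imply
$$|\psi''-t_2|\le e,\qquad|t_2'+2\mathrm it_3|+|t_3'|\lesssim e+\xi^2 .\tag{16}$$

Let $\varphi(x)=\sqrt{L^2+x^2}$, so that $|\varphi'|\le1$ and $|\varphi''|\le1/L$. For constants $\omega\in\{1,\mathrm i\}$ and $\Psi_\star\in\mathbb C$, define
$$f=\varphi\big(\operatorname{Re}[\omega(\psi-\Psi_\star)]\big),\qquad q=\varphi'\big(\operatorname{Re}[\omega(\psi-\Psi_\star)]\big),\qquad g=q\operatorname{Re}(\omega t_2),$$
$$\operatorname{err}(u)=(1+|u|)^{12}\xi(0)^2+\Big|\int_0^u(1+|u-v|)^3e(v)\,dv\Big| .$$

**Lemma 10.** *We have $|f''-g|\le2e$. There is a number $g_1$ with $|g_1|\le2\xi(0)^{3/2}$ such that*
$$|g(u)-g(0)-g_1u|+\big|f(u)-f(0)-f'(0)u-\tfrac12g(0)u^2-\tfrac16g_1u^3\big|\lesssim\operatorname{err}(u).$$

*Proof.* The first claim follows from (16) and $|\psi'|^2/L\le e$. Take $g_1=q(0)\operatorname{Re}(-2\mathrm i\omega t_3(0))$. Then
$$g(u)-g(0)-g_1u=(q(u)-q(0))\operatorname{Re}(\omega t_2(u))+q(0)\operatorname{Re}\Big(\omega\int_0^u\big[t_2'+2\mathrm it_3-2\mathrm i(u-v)t_3'\big]dv\Big).$$
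The first term is at most $\xi(u)\,|\int_0^u|t_1|/L\,dv|\le|u|\xi(u)^2+|\int_0^ue\,dv|$. Using (15) and (16), the whole expression is
$$\lesssim(1+|u|)^{10}\xi(0)^2+\Big|\int_0^u(1+|u-v|)e(v)\,dv\Big| .$$
Integrating this bound and $|f''-g|\le2e$ twice gives the estimate for $f$. ∎

### B.5 Interpolation

We need an auxiliary law $\nu'$ with mean $0$, variance $1/2$ and third moment $\kappa_3$. Take a mixture of three centered laws:

- The first is $\mathsf N(0,K^2)$, with weight $1/(8K^2)$.
- The second is the law of $b_0(x-2/3)$, where $x$ has density $2x$ on $[0,1]$. Its third moment is $-b_0^3/135$. Choose $|b_0|$ large in terms of $K$, and choose its sign and the weight so that this component contributes exactly $\kappa_3$. The weight and the contribution to the variance are then at most $1/8$.
- The remaining weight goes to a centered Gaussian, of variance at most $1/2$, that makes the total variance $1/2$.

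Each component has a bounded Stein kernel; for the second it is $b_0^2x(1-x)/3$. So there is a pair $(\zeta',\vartheta)$ with $\zeta'\sim\nu'$, $0\le\vartheta\lesssim1$ and $\mathbb E\vartheta=1/2$, such that $\mathbb E[\zeta'\phi(\zeta')]=\mathbb E[\vartheta\phi'(\zeta')]$ for every smooth Lipschitz $\phi$.

Both $\nu$ and $\nu'$ have tails $\lesssim e^{-u^2/2K^2}$. Integration by parts gives
$$\int_{|u|\ge|v|}(1+|u|-|v|)^3\,d(\nu+\nu')(u)\lesssim e^{-v^2/2K^2}.$$
Up to a constant, the right side is dominated by the density of $\nu'$. By Fubini's theorem, for $\theta\in[0,1]$,
$$\int\operatorname{err}(\theta u)\,d(\nu+\nu')(u)\lesssim\xi(0)^2+\int e(\theta v)\,d\nu'(v).\tag{17}$$

For $s_0\in[\eta,2\eta]$, we define a path of pairs $(H,s)$, where $H=\mathbf M+\sum_a\zeta_a\mathbf E_a$ and the $\zeta_a$ are i.i.d.

- *Stage 1.* As $t$ goes from $0$ to $1$, let $\zeta_a\sim(1-t)\nu+t\nu'$ and $s=s_0+t/2$.
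- *Stage 2.* As $\theta$ goes from $1$ to $0$, let $\zeta_a=\theta\zeta_a'$ and $s=s_0+1-\theta^2/2$.

The path starts at $(\mathbf X,s_0)$ and ends at $(\mathbf M,1+s_0)$.

Let $b\ge1$ be a constant to be chosen, and take $P$ from Lemma 8. Put
$$Z_0=I+bP,\qquad\mathcal Z=\{wI+xbP:\ |w-1|\le\tfrac12,\ 1\le x\le2\}.$$
By (12), with absolute constants,
$$Q(Z+\mathrm iH,s)\asymp Q(Z_0+\mathrm iH,s)\qquad(Z\in\mathcal Z).\tag{18}$$
Let $\mathcal T\le N$ be the supremum of $\mathbb E\operatorname{tr}(P\,Q(Z_0+\mathrm iH,s))$ over all $s_0$ and all points of the path.

**Lemma 11.** *For a suitable $b$ depending only on $K$, we have $\mathcal T\lesssim L$. Moreover, at every point of the path and for every $Z\in\mathcal Z$,*
$$\mathbb E\,|\Psi(Z+\mathrm iH,s)-\Psi(Z+\mathrm i\mathbf M,1)|\lesssim L .$$

*Proof.* Until $b$ is chosen, all constants are independent of it. Let $\Psi_\star=\Psi(Z+\mathrm i\mathbf M,1)$ and $f=\varphi(\operatorname{Re}[\omega(\Psi(Z+\mathrm iH,s)-\Psi_\star)])$. Write $f_a(u),g_a(u),\xi_a(u),e_a(u)$ for the functions of B.4, obtained by setting $\zeta_a=u$ and holding the other variables fixed. By Lemma 9(3),
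$$\partial_sf=\tfrac12\sum_ag_a(\zeta_a)+O(\operatorname{tr}(PQ)).\tag{19}$$
Since $\mathbb P(|\zeta_a|\le2)\ge3/4$, inequality (15) gives $\mathbb E\xi_a(0)^k\lesssim\mathbb E\xi_a(\zeta_a)^k$ for $k=3/2$ and $k=2$. Lemma 7 and Cauchy–Schwarz then yield
$$\sum_a\mathbb E\xi_a(0)^2\lesssim r/s^2,\qquad\sum_a\mathbb E\xi_a(0)^{3/2}\lesssim L/s^{3/2}.\tag{20}$$

*Stage 1.* We have
$$\frac d{dt}\mathbb Ef=\sum_a\mathbb E\int f_a\,d(\nu'-\nu)+\frac12\mathbb E\,\partial_sf .$$
The measure $\nu'-\nu$ annihilates $1,u,u^3$ and integrates $u^2$ to $-1/2$. By Lemma 10, the first term has main part $-\frac14\sum_a\mathbb Eg_a(0)$. By (19), Lemma 10 and $\mathbb E\zeta_a=0$, the second has main part $+\frac14\sum_a\mathbb Eg_a(0)$. These cancel.

The law of $\zeta_a$ dominates $t\nu'$, so $\mathbb E\int e_a\,d\nu'\le t^{-1}\mathbb Ee_a(\zeta_a)$. Combining (17), (18), (20) and Lemma 9(2), we obtain
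$$\Big|\frac d{dt}\mathbb Ef\Big|\lesssim\frac r{s^2}+\frac st\,\mathcal T .$$
The integral of this bound over $[\eta^3,1]$ is $\lesssim r/\eta+(1+\eta\log(1/\eta))\mathcal T\lesssim L+\mathcal T$.

On $[0,\eta^3]$ we use a cruder estimate. We have $|\psi_a''|=|\operatorname{Tr}((\mathcal G\mathbf E_a)^2)|\le h_a\le2$. Hence
$$|f_a''(u)|\lesssim(1+|u-\zeta_a|^2)h_a+e_a(\zeta_a).$$
Since $\nu'-\nu$ annihilates affine functions, Lemmas 7 and 9 give $|\frac d{dt}\mathbb Ef|\lesssim N/\eta^2$. This interval therefore contributes $\lesssim N\eta=L$.

*Stage 2.* The Stein identity and (19) give
$$\frac d{d\theta}\mathbb Ef=\theta\sum_a\mathbb E\big[\vartheta_af_a''(\zeta_a)-\tfrac12g_a(\zeta_a)\big]+O(\mathcal T).$$
The terms $g_a(0)$ cancel, because $\mathbb E\vartheta_a=1/2$. By Lemma 10 and (17), the rest of the sum is
$$\lesssim\sum_a\mathbb E\big[\xi_a(0)^{3/2}+\xi_a(0)^2+e_a(\zeta_a)\big].$$
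Here $s\ge1/2$, so this is $\lesssim L+\mathcal T$.

*Closing the estimate.* At the end of the path, Lemma 7 gives $|\Psi-\Psi_\star|\le Ns_0/2\le L$. Taking $\omega=1$ and $\omega=\mathrm i$, we conclude that everywhere on the path
$$\mathbb E\,|\Psi(Z+\mathrm iH,s)-\Psi(Z+\mathrm i\mathbf M,1)|\lesssim L+\mathcal T .\tag{21}$$
By (18), for every $H$ and $s$,
$$\operatorname{Re}\big[\Psi(I+2bP+\mathrm iH,s)-\Psi(I+bP+\mathrm iH,s)\big]\asymp b\operatorname{tr}\big(P\,Q(Z_0+\mathrm iH,s)\big).$$
Apply (21) to both terms on the left, and apply Lemma 8 at $(\mathbf M,1)$. This gives $b\mathcal T\le C(bL+\mathcal T)$, with $C\ge1$ independent of $b$. Choosing $b=2C$ yields $\mathcal T\lesssim L$, and (21) finishes the proof. ∎

### B.6 Removing the Penalty and the Smoothing

The next lemma applies both to matrices and to the matrices over the von Neumann algebra of B.1.

**Lemma 12.** *Let $H$ be self-adjoint and $|w-1|\le1/4$. Suppose that $\Theta_0=\operatorname{Re}\Theta$ is positive and invertible, and that $O=\Theta_0^{-1/2}\Theta\Theta_0^{-1/2}$ has norm at most $c$. Put $W_0=(w+\mathrm iH)^{-1}$ and $W=(w+\mathrm iH+\Theta)^{-1}$. Then*
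$$|\operatorname{Tr}(W_0-W)|\le C_c\operatorname{Tr}(\Theta_0\operatorname{Re}W).$$

*Proof.* Let $\delta=\operatorname{Tr}(\Theta_0\operatorname{Re}W)$, and put $A=W\Theta_0^{1/2}$, $A'=\Theta_0^{1/2}W$ and $B=\Theta_0^{1/2}W\Theta_0^{1/2}$. We have
$$\operatorname{Re}W=W(\operatorname{Re}w+\Theta_0)W^*=W^*(\operatorname{Re}w+\Theta_0)W .$$
So $A,A',B$ have norm at most $\sqrt2$ and squared Hilbert–Schmidt norm at most $2\delta$. The Woodbury identity gives $W_0-W=A(I-OB)^{-1}OA'$.

Let $\Pi$ be the spectral projection of $|OB|$ on $(1/2,\infty)$. Then $\operatorname{Tr}\Pi\le4c^2\delta$ and $\|OB(I-\Pi)\|\le1/2$. Hence
$$\Xi=A\big(I-OB(I-\Pi)\big)^{-1}OA'$$
has norm at most $4c$ and trace norm at most $4c\delta$.

By the resolvent identity, $W_0-W-\Xi$ factors through $\Pi$. Its support projection therefore has trace at most $\operatorname{Tr}\Pi$. Its norm is at most $4+4c$, so its trace norm is at most $(4+4c)\,4c^2\delta$. ∎

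**Proof of (9).** Apply Lemma 11 at the start of the path, with $Z=Z_0$, for both $s_0=\eta$ and $s_0=2\eta$. By the symmetry property in B.1, $2\partial_s\Psi=\operatorname{tr}(Q\mathcal S(Q))$ at $(Z_0+\mathrm i\mathbf X,s)$. Thus $\int_\eta^{2\eta}\mathbb E\operatorname{tr}(Q\mathcal S(Q))\,ds\lesssim L$. Fix $s_0\in[\eta,2\eta]$ with
$$s_0\,\mathbb E\operatorname{tr}(Q\mathcal S(Q))\lesssim L .\tag{22}$$

Write $G_w=G(w+bP+\mathrm i\mathbf X,s_0)$, and define $Q_w$ and $\mathcal G_w$ in the same way. Lemma 11 and Cauchy's formula in $w$ give, for $|w-1|\le1/4$,
$$\mathbb E\,|\operatorname{tr}G_w-\operatorname{tr}G(w+bP+\mathrm i\mathbf M,1)|\lesssim L .\tag{23}$$

Apply Lemma 12 with $H=\mathbf M+\mathcal Y$ and $\Theta=bP$. By (18) and Lemma 8,
$$|\operatorname{tr}G(w+bP+\mathrm i\mathbf M,1)-\operatorname{tr}G(w+\mathrm i\mathbf M,1)|\lesssim L .\tag{24}$$

Finally, (10) says that $G_w=(w+\mathrm i\mathbf X+\Theta)^{-1}$ with $\Theta=bP+s_0\mathcal S(G_w)$. We check that this $\Theta$ satisfies the hypothesis of Lemma 12. We have
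$$G_w-G_1=(1-w)(\mathrm{id}\otimes\tau)(\mathcal G_w\mathcal G_1),\qquad\mathcal G_w\mathcal G_w^*\preceq2\operatorname{Re}\mathcal G_w,\qquad\mathcal G_1^*\mathcal G_1\preceq\operatorname{Re}\mathcal G_1 .$$
By Cauchy–Schwarz, for all vectors $x,y$,
$$|x^*\mathcal S(G_w-G_1)y|^2\le\big(x^*\mathcal S(Q_w)x\big)\big(y^*\mathcal S(Q_1)y\big).$$
Also $\mathcal S(G_1)=\mathcal S(Q_1)$ by symmetry, and $Q_1\asymp Q_w$ by (18). Since $\operatorname{Re}\Theta=bP+s_0\mathcal S(Q_w)$, the hypothesis holds with an absolute constant $c$. Lemma 12, together with $\mathcal T\lesssim L$ and (22), gives
$$\mathbb E\,|\operatorname{tr}(w+\mathrm i\mathbf X)^{-1}-\operatorname{tr}G_w|\lesssim b\,\mathbb E\operatorname{tr}(PQ_1)+s_0\,\mathbb E\operatorname{tr}(Q_1\mathcal S(Q_1))\lesssim L .\tag{25}$$
Adding (23), (24) and (25) proves (9), and with it Theorem 5. ∎
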